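# Deterministic time optimal selection with real arithmetic needs Ω(log\* p) rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a round lower bound for deterministic median selection by $p$ nodes that handle real keys through $+,-,\times,\div$ and sign tests. If $n\ge p$ keys are processed with $O(n)$ operations in total, and no node holds more than $O(n/p)$ numbers, then $\frac12\log^*p-O(1)$ rounds are necessary. Messages may be any numbers that the nodes compute. The bound holds even if linear operations are free, all test outcomes are announced after each round, and branch-free arithmetic may be done centrally between rounds.

For these operations, the result answers Nowicki's question about constant-round time optimal selection in the congested clique with $n\in\Theta(p^2)$. It also shows that his $O(\log^*_{r+1}n)$ rounds for selecting $r$ ranks are asymptotically optimal in the worst case over rank sets.

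## 1 Introduction

A congested clique can sort deterministically in optimal time and a constant number of rounds [5]. Selection is an easier problem, so optimal time is a tighter budget for it. Nowicki [1] met this budget in $O(\log^*n)$ rounds. He asked whether a constant number suffices, and observed that no $\omega(1)$ lower bound was known.

The question concerns random access machines, which can do more with keys than compare them. They can send sums, moments, linear sketches or values of high-degree polynomials, so one message may depend on the whole input. We show that none of this saves more than a constant factor in rounds.

### 1.1 Complexity measures

We count rounds and time. As in [1], the time of an algorithm is the sum, over all rounds, of the largest number of steps made by one node. A selection algorithm for $n$ keys and $p$ nodes is *time optimal* if its time is $O(n/p)$. We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ down to at most $1$.

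### 1.2 About the result

We consider deterministic algorithms whose only operations on real numbers are $+,-,\times,\div$ and sign tests. Suppose that such an algorithm finds the median with at most $\phi n$ operations, and that each node holds at most $\phi n/p$ numbers. Theorem 1 shows that it needs

$$\tfrac12\,(\log^*p-\log^*\phi)-O(1)$$

rounds. Theorems 2 and 3 deduce that both algorithms of [1] use an asymptotically optimal number of rounds in this model.

The proof maintains an input in which many keys are tied at the wanted rank, and around which the algorithm has not yet branched. Each round is handled in three steps.

1. We keep a part of the tie at which no node's incoming messages have a degenerate Jacobian. Near such a point, the messages reveal no more than linear sketches do.
2. We give up some more keys, after which each sketch involves at most half of the remaining ones.
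3. We shift the keys involved in each sketch by a random amount that its owner cannot detect. The owner then cannot concentrate its tests on the wanted rank.

Steps 1 and 3 rely on a topological bound on the number of leading terms that a short computation can produce.

## 2 Previous and related results

### 2.1 BSP and congested clique

Deterministic time optimal selection was done in $O(\min(\log p,\log\log n))$ rounds by Fujiwara, Inoue and Masuzawa [2]. Tiskin [3] reduced this to $O(\log\log p)$ by regular sampling, and Nowicki [1] reached $O(\log^*n)$.

Some restrictions are unavoidable in a lower bound. With randomization, $O(1)$ rounds suffice [4]. They also suffice in the congested clique when keys are $O(\log p)$-bit integers whose digits can be extracted, since a histogram determines one base-$p$ digit of the answer at a time. Moreover, unrestricted round lower bounds for the congested clique are known to imply new circuit lower bounds [6].

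### 2.2 Comparison models

With $n$ comparisons per round, all fixed in advance, selection takes $\Theta(\log\log n)$ rounds [7, 8]. That lower bound does not apply here, because a node chooses its comparisons adaptively within a round.

The closest earlier bound is due to Chan [9]. He showed that a deterministic comparison-based multi-pass streaming algorithm with $m$ memory cells needs $\Omega(n\log^*(n/m))$ time to find the median. Like the adversaries of [7] and [9], ours repeatedly shrinks a set of undecided keys. Our Lemma 3 is a relative of the known fact that $cn$ comparisons can leave $n/2^{O(c)}$ keys undecided [10, 11].

### 2.3 Algebraic models

Ben-Or [12] obtained lower bounds for arithmetic algorithms by encoding a computation with quadratic equations and applying the theorem of Milnor [13] and Thom. Higher Betti numbers were used by Björner, Lovász and Yao [14, 15]. Our Lemma 1 combines this method with a classical one: expanding $1/F$ at the vertices of the Newton polytope of $F$ and integrating over tori [16, Chapter 6].

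Rapidly growing keys are a standard means of reducing general queries to comparisons [17]. We use them too, but they are not enough here. On such keys $x+y$ behaves like $\max(x,y)$, and $xy/(x+y)$ like $\min(x,y)$. A message can therefore carry the result of a whole comparator network although no test was made.

## 3 Algebraic model

### 3.1 Rounds

We work in a model stronger than the congested clique. The input is $x\in\mathbb R^n$, and there are $p\le n$ nodes. The *history* is the sequence of outcomes of all tests made by all nodes in the finished rounds. A round has two phases, and the instructions for both may depend on the history in any way.

- **Global phase.** A sequence of arithmetic operations, with no tests, is applied to the inputs and to any numbers computed earlier. Each node is then given a list of the numbers now available.
- **Local phase.** Each node runs a finite computation tree on its own list. The tree performs arithmetic operations and tests whether a number is negative, zero or positive.

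One more global phase after the last round produces the output. Arbitrary real constants are allowed, and affine combinations with constant coefficients cost nothing.

The algorithm has *inefficiency* $\phi\ge1$ if on every input with distinct keys:

- it never divides by zero;
- it makes at most $\phi n$ multiplications, divisions and tests in all phases together;
- every list has at most $\phi n/p$ entries.

We replace $a/b$ by $a\cdot(1/b)$, and let a node test $b$ before inverting it. There are then at most $s=3\phi n$ products, reciprocals and tests.

### 3.2 Programs

A *program* in the variables $x_1,\dots,x_N$ is a sequence of steps $g=AB$ or $g=1/A$. Here $A$ and $B$ are *values*, meaning affine combinations of the variables and the results of earlier steps. No divisor may be the zero function.

The *domain* $U\subseteq\mathbb C^N$ is the set of points at which the program does not divide by zero. By induction on the steps, there is a polynomial $Q$ such that $U=\{Q\ne0\}$ and every value is a polynomial divided by a power of $Q$.

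### 3.3 Ties

Fix an algorithm and a rank $k$ with $1\le k<n$. Let $\mathbb K$ be the field generated by the finitely many constants of the algorithm. An input is *generic* if its keys are algebraically independent over $\mathbb K$. On a generic input, a computed number is zero only if it is zero as a rational function.

A *tie* is a pair $(z,W)$, with $z\in\mathbb R^n$ and $W$ a nonempty index set of even size, such that:

- all $z_i$ with $i\in W$ equal one number $\theta$;
- the other keys differ from $\theta$ and are algebraically independent over $\mathbb K$;
- exactly $k-|W|/2$ keys are smaller than $\theta$.

We call the keys in $W$ *live*. The tie is *quiet for $t$ rounds* if all generic inputs obtained by small enough changes of the live keys have the same history after $t$ rounds. Generic inputs are dense among these changes, because $\mathbb K$ is countable.

If a tie is quiet for all rounds, the algorithm does not select rank $k$. Indeed, its output near $z$ is then one rational function. But the $k$-th smallest key equals $x_i$ on one open set near $z$, and $x_{i'}$ on another, for any two live indices $i,i'$.

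## 4 Leading terms

### 4.1 Number of leading terms

The *Newton polytope* of a polynomial is the convex hull of its exponent vectors. We use Milnor's theorem [13] in the following form. If a subset of $\mathbb R^d$ is defined by any number of polynomial equations of degree at most $2$, then the sum of its Betti numbers is at most $2\cdot3^{d-1}$.

**Lemma 1.** *Take a program with $N$ variables, at most $s$ steps and domain $U$. Let $M$ be an $\ell\times\ell$ matrix of its values, where $\det M=1$ if $\ell=0$. Let $F$ be a nonzero polynomial with $F=G\det M$ on $U$, where $G$ is holomorphic and has no zeros on $U$. Then the Newton polytope of $F$ has at most $9^{2N+s+\ell}$ vertices.*

*Proof.* Let $U^*$ consist of the points of $U$ with no zero coordinate. By Sard's theorem, the map $\Psi(x,\lambda)=M(x)\lambda$ on $U^*\times\mathbb C^\ell$ has a regular value $b$. Thus $Y=\Psi^{-1}(b)$ is a complex manifold of dimension $N$.

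Add a coordinate for each $1/x_i$ and for each step of the program. This identifies $Y$ with the subset of $\mathbb C^{d}$, $d\le 2N+s+\ell$, defined by the equations
$$x_ix_i'=1,\qquad g=AB\ \text{ or }\ gA=1,\qquad M\lambda=b.$$
They have degree at most $2$, so $\dim H_N(Y;\mathbb C)\le9^{2N+s+\ell}$. It remains to find independent homology classes, one for each vertex.

Write $dx$, $d\lambda$ and $d\Psi$ for the wedge products of the coordinate differentials. Since $b$ is regular, the equation $\omega\wedge d\Psi=dx\wedge d\lambda$ determines a holomorphic $N$-form $\omega$ on all of $Y$, the Gelfand–Leray form. Where $\det M\ne0$ it equals $dx/\det M$. For each vertex $\mu$ put
$$\omega_\mu=\frac{x^\mu\,\omega}{G\,x_1\cdots x_N}.$$
This form is holomorphic of top degree on $Y$, so it is closed.

For a vertex $\nu$, choose $w\in\mathbb R^N$ such that $\nu$ is the only maximizer of $\langle w,\cdot\rangle$ among the exponents of $F$. Perturb $w$ so that the maximizer among the exponents of $Q$ is unique too. For large $\tau$, one term dominates in each of $F$ and $Q$ on the torus $|x_i|=e^{\tau w_i}$. Hence the torus lies in $U^*$, and $\det M\ne0$ on it. It lifts to a cycle $T_\nu$ in $Y$ by $\lambda=M^{-1}b$.

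The integral of $\omega_\mu$ over $T_\nu$ is $(2\pi i)^N$ times the constant term of $x^\mu/F$ on this torus. Write $F=c\,x^\nu(1+f)$. Then
$$x^\mu/F=c^{-1}x^{\mu-\nu}(1-f+f^2-\cdots).$$
All monomials of $f$ have negative $w$-weight, and so does $x^{\mu-\nu}$ unless $\mu=\nu$. The integral is therefore nonzero exactly when $\mu=\nu$. So the cycles $T_\nu$ are independent. ∎

The determinant in Lemma 1 need not have a short program. This will let us apply the lemma to Jacobians that the algorithm never computes.

### 4.2 Ready variables

Given an order of the variables, the *leading exponent* of a nonzero polynomial $F$ is its lexicographically largest exponent. It is a vertex of the Newton polytope.

Fix an exponent $\nu$ of $F$. An index $i$ is *ready after* a set $P$ if every exponent $\alpha$ of $F$ that agrees with $\nu$ on $P$ has $\alpha_i\le\nu_i$. Readiness is preserved when $P$ grows. If $\nu$ is the leading exponent for some order, then each index is ready after its predecessors in that order.

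**Lemma 2.** *Let $\nu$ be the leading exponent of $F$ for some order, and let $P$ be an initial segment of that order. Let $T$ be a possibly empty set of later indices, all ready after $P$. Move $T$ forward so that it directly follows $P$.*

*Then there is a positive vector $y$, constant on $T$ and otherwise strictly decreasing along the new order, at which the absolute value of the $\nu$-term of $F$ exceeds the sum of the absolute values of the other terms. One $y$ serves any finite family of polynomials satisfying the hypothesis for the same order, $P$ and $T$.*

*Proof.* Cut the new order into blocks $X_1,\dots,X_m$, namely $T$ (if nonempty) and singletons. Every index is ready after the union of the earlier blocks. For $T$ this is assumed, and the other indices have lost no predecessors.

Choose $D>\deg F$, and give the indices of $X_e$ the weight $w_i=D^{m-e}$. Let $\alpha\ne\nu$ be an exponent of $F$, and let $X_e$ be the first block on which the two differ. By readiness $\alpha\le\nu$ on $X_e$, so this block contributes at most $-D^{m-e}$ to $\langle w,\alpha-\nu\rangle$. The later blocks contribute at most $D^{m-e-1}\deg F$. Hence $\langle w,\alpha\rangle<\langle w,\nu\rangle$.

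Take $y_i=\tau^{w_i}$ with $\tau$ large. For a finite family, take $D$ and $\tau$ large enough for all its members. ∎

### 4.3 Most variables are ready early

A *rule* on $N$ indices is any relation "$i$ is ready after $P$" that is preserved when $P$ grows. A vector $w\in\mathbb R^N$ with distinct coordinates orders the indices by decreasing $w_i$. It *follows* the rule if each index is ready after its predecessors. An index $i$ is *$\eta$-tight* if it is not ready after $\{i':w_{i'}>w_i+\eta\}$.

**Lemma 3.** *Fix at most $2^{cN}$ rules and $0<\beta<1$, and put $\eta=2^{-(c+2)/\beta}$. Let $w$ be uniform in a product of $N$ unit intervals. With probability at least $1-2^{-N}$, every one of these rules that $w$ follows has fewer than $\beta N$ indices that are $\eta$-tight.*

*Proof.* Fix a rule and an index set $Z$. Let $E$ be the set of vectors in the box that follow the rule and make all of $Z$ tight. We show that $E$ has volume at most $\eta^{|Z|}$.

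For $w\in E$ and $i\in Z$, let $\rho_i$ be the largest coordinate of $w$ such that $i$ is ready after $\{i':w_{i'}\ge\rho_i\}$. Then $w_i<\rho_i\le w_i+\eta$. Define $\tilde w_i=\rho_i-w_i$ for $i\in Z$, and $\tilde w_i=w_i$ otherwise. On the vectors with a given order, the map $w\mapsto\tilde w$ is linear and triangular, with determinant $\pm1$. Its image lies in a box of volume $\eta^{|Z|}$.

The map is also injective on $E$, because $w$ can be recovered in decreasing order. Suppose that an initial segment and its coordinates are known. For each remaining index $i$ that is ready after this segment, we can compute $w_i$: if $i\in Z$, then $\rho_i$ is determined by the segment. The next index is the ready one with the largest coordinate. This proves the volume bound.

Summing over the rules and over the sets with $|Z|\ge\beta N$ gives at most $2^{cN}2^N\eta^{\beta N}=2^{-N}$. ∎

## 5 Surviving one round

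Put $\Phi(C)=2^{2^{aC^3}}$, where $a$ is a sufficiently large absolute integer. In this section $(z,W)$ is a tie that is quiet for $t$ rounds, $N=|W|$, and $C$ is an integer with
$$s/N\le C,\qquad \Phi(C)\le p.$$
We construct a tie that is quiet for $t+1$ rounds. Since $N\ge\Phi(C)/C$, the choice of $a$ satisfies any fixed requirement of the form $N\ge2^{2^{O(C^3)}}$. This is what we mean below by "$N$ is large".

The keys outside $W$ are now constants, and $\mathbb K'$ is the field they generate over $\mathbb K$. All vectors have their coordinates in $W$. Let $O\subseteq\mathbb R^W$ be an open neighbourhood of the tie on which the history is constant for generic inputs. We take it so small that no live key crosses a constant key.

On generic inputs in $O$, the first $t$ rounds and the next global phase form one program $\Pi$. It has at most $s$ steps, and its coefficients lie in $\mathbb K'$. Let $\{Q\ne0\}$ be its domain.

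Put $L=2048C$ and $q=2CL$. Divide the nodes into $q$ groups of at most $2p/q$ nodes each, and join the lists within each group. A joined list has at most $2s/q\le N/L$ entries.

Let $J_j$ be the Jacobian matrix of the list of group $j$, with one column per live key. Choose a largest minor of $J_j$ that is not the zero function, and let $\Gamma_j\subseteq W$ be its set of columns. Then $|\Gamma_j|\le N/L$.

### 5.1 Reduction to linear messages

Put $c_1=12qC$ and $\eta_1=2^{-4(c_1+2)}$. Thus $1/\eta_1=2^{O(C^3)}$.

**Lemma 4.** *There are a set $W_1\subseteq W$ of size $N_1\ge\eta_1N/2$ and a point $z'\in O$ such that:*

1. *$|W_1\cap\Gamma_j|\le4N_1/L$ for every $j$.*
2. *The coordinates of $z'$ in $W_1$ equal one number $\theta'$. This number and the other coordinates are algebraically independent over $\mathbb K'$.*
3. *The numbers of coordinates above and below $\theta'$ differ by at most one.*
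4. *Neither $Q$ nor any chosen minor vanishes at $z'$.*

*Proof.* We first express the minor of group $j$ by a matrix of values. Introduce unknowns $\xi_i$ for $i\in\Gamma_j$, and an unknown $\gamma$ for each step $g$ of $\Pi$. For a value $A$, obtain a linear form $A'$ as follows: drop the constant term, replace each $g$ by its $\gamma$, and replace $x_i$ by $\xi_i$, or by $0$ if $i\notin\Gamma_j$. Let $M_j$ be the square matrix of these linear forms:

- $\gamma-AB'-BA'$ for each step $g=AB$;
- $A\gamma+gA'$ for each step $g=1/A$;
- $f'$ for each list entry $f$ that gives a row of the minor.

Its entries are values of $\Pi$. The forms of the first two kinds are triangular in the unknowns $\gamma$, and they express the chain rule. Eliminating these unknowns shows that $\det M_j$ is, up to sign, the minor times the product of the divisors of $\Pi$.

Let $\Delta$ be the product of all the chosen minors and a power of $Q$, taken high enough that $\Delta$ is a polynomial divisible by $Q$. Apply Lemma 1 to the block diagonal matrix with blocks $M_j$. Its size is at most $2qCN$, so the Newton polytope of $\Delta$ has at most $9^{3qCN}\le2^{c_1N}$ vertices. Each vertex defines a rule.

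Choose $w$ uniformly in $(0,1]^W$, and cut $(0,1]$ into $1/\eta_1$ windows of length $\eta_1$. The vector $w$ follows the rule of the leading exponent of $\Delta$ for its order. By Lemma 3, fewer than $N/4$ indices are $\eta_1$-tight, except with probability $2^{-N}$.

For each window, count all indices falling in it, and also those from each $\Gamma_j$. Every count has variance at most $\eta_1N$. By Chebyshev's inequality, all counts are within $\eta_1N/L$ of their means, except with probability at most $(q+1)L^2/(\eta_1^2N)$. Since $N$ is large, some $w$ has both properties.

Take a window with at most $\eta_1N/4$ tight indices, and let $W_1$ consist of its other indices. Then $N_1\ge\eta_1N/2$ and $|W_1\cap\Gamma_j|\le2\eta_1N/L$. This gives property 1.

All of $W_1$ is ready after the indices above the window. By Lemma 2, $\Delta$ is nonzero at some point that is constant on $W_1$. Hence identifying the variables of $W_1$ turns $\Delta$ into a nonzero polynomial over $\mathbb K'$. Choose any $z'\in O$ with properties 2 and 3. Then $\Delta(z')\ne0$, which gives property 4. ∎

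Let $\Lambda_j$ be the space of vectors in the row space of $J_j(z')$ that vanish outside $W_1$. The matrix $J_j(z')$ has rank $|\Gamma_j|$, and its columns in $\Gamma_j$ are independent. A vector of the row space is therefore determined by its coordinates in $\Gamma_j$. Consequently
$$\dim\Lambda_j\le|W_1\cap\Gamma_j|\le4N_1/L.\tag{1}$$

For a nonzero function $h$ analytic at $z'$, its *lowest form* is the nonzero homogeneous part of least degree in the expansion of $h(z'+y)$.

**Lemma 5.** *Let $h$ be a nonzero function that is a polynomial over $\mathbb K$ in the list entries of group $j$. Then its lowest form $H$ is invariant under translation by every vector of $\Lambda_j^\perp$. In particular, $H$ involves only variables from $W_1$.*

*Proof.* We have $\Lambda_j^\perp=\ker J_j(z')+\mathbb R^{W\setminus W_1}$, and we treat the two summands in turn.

The rank of $J_j$ is constant near $z'$. So any $v\in\ker J_j(z')$ extends, by Cramer's rule, to an analytic vector field $v(x)$ with $J_j(x)v(x)=0$. The derivative of $h$ along this field is zero. Its part of degree $\deg H-1$ is $\partial_vH$, so $\partial_vH=0$.

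For the second summand, write $h=F/Q^e$ with $F\in\mathbb K'[x]$. Expand $F$ in the differences $x_i-\theta'$ for $i\in W_1$. The coefficients are polynomials over $\mathbb K'$ in $\theta'$ and the remaining variables. By property 2, none of the nonzero coefficients vanishes at $z'$. So the lowest form of $F$ involves only variables from $W_1$. It equals $Q(z')^eH$. ∎

### 5.2 Reduction to sets of keys

**Lemma 6.** *There is $W_2\subseteq W_1$, of size $N_2\ge N_1/2$, with the following property. Let $S_j$ be the set of coordinates that are nonzero in some vector of $\Lambda_j\cap\mathbb R^{W_2}$. Then $|S_j|\le N_2/2$ for every $j$.*

*Proof.* Start with $W_2=W_1$ and remove indices one by one. The sets $S_j$ can only shrink. Removing an element of $S_j$ lowers $\dim(\Lambda_j\cap\mathbb R^{W_2})$ by one.

First, while some index lies in at least $32C$ of the sets, remove it. By (1) the dimensions initially sum to at most $8CN_1$, so this removes at most $N_1/4$ indices.

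Now at most $128C$ sets have more than $N_1/4$ elements. By (1), each of them can be emptied with at most $4N_1/L$ removals. This removes at most $512CN_1/L=N_1/4$ further indices. ∎

Put $B=W_1\setminus W_2$ and fix an order on $B$. From now on, every order on $W_2$ is extended to $W_1$ by putting $B$ first.

For $H$ as in Lemma 5, let $H^*$ be the coefficient of its lexicographically largest monomial in the variables of $B$. We claim that
$$H^*\text{ involves only variables from }S_j.\tag{2}$$
If a polynomial is invariant under a translation, then so is its leading coefficient with respect to any one variable. Applying this to the variables of $B$ in turn shows that $H^*$ is invariant under
$$\Lambda_j^\perp+\mathbb R^B=(\Lambda_j\cap\mathbb R^{W_2})^\perp.$$
This space contains every coordinate direction outside $S_j$, which proves (2).

### 5.3 The run of an order

We next remove denominators from the tests. Follow a path in the tree of one node, and let $f_1,f_2,\dots$ be the tested values that are not the zero function. Define
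$$h_m=f_m\,(h_1\cdots h_{m-1})^{e},$$
with $e$ even and so large that $h_m$ is a polynomial over $\mathbb K$ in the list entries. Such an $e$ exists by induction, since every local divisor has been tested earlier. On generic inputs $h_m$ has the sign of $f_m$. It is also a product of powers of $f_1,\dots,f_m$.

Fix signs $\chi_i=\pm1$ for $i\in B$, split as evenly as possible, and put $\chi_i=1$ on $W_2$. An order on $W_2$ defines a *run* of the local phase as follows. A test of the zero function has outcome zero. For any other test, take the lowest form $H$ of its $h_m$, and use the sign of the leading term of $H$ at $\chi$.

This run, like each of its initial parts, occurs on actual inputs. To see this, apply Lemma 2 with $T=\emptyset$ to its lowest forms, and define
$$x_i=z_i'+\varepsilon\chi_iy_i\quad(i\in W_1),\qquad x_i=z_i'\quad(i\in W\setminus W_1).\tag{3}$$
For small $\varepsilon>0$ this point lies in $O$, and every $h_m$ is nonzero there with the prescribed sign. All generic inputs near it follow the run. In particular, the run never divides by zero and obeys the bound $s$.

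The order also defines a rule on $W_2$. Say that $i$ is *$j$-ready* after $P$ if it is ready after $B\cup P$ for every lowest form tested by group $j$ in the run, each with its leading exponent. Say that $i$ is *ready* if it is $j$-ready for all $j$. Every order follows its own rule.

By (2) and induction along the trees:

- the run of group $j$ and its leading exponents depend only on the order within $S_j$;
- $j$-readiness after $P$ depends on $P$ only through $P\cap S_j$;
- indices outside $S_j$ are always $j$-ready.

**Lemma 7.** *The orders on $W_2$ define at most $2^{12s}$ different rules.*

*Proof.* List the outcomes of a run node by node. These sequences have length at most $s$, and none is a proper prefix of another. So there are at most $3^s$ runs.

Fix a run. Extend $\Pi$ by all its local steps, and by the reciprocal of every nonzero value tested in it. The extended program has at most $s$ steps. Write each tested $h_m$ as $F_m/Q^e$, and let $F$ be the product of these numerators over all nodes. Then $F$ has no zeros on the domain of the extended program. By Lemma 1 with $\ell=0$, the Newton polytope of $F(z'+y)$ has at most $9^{2N+s}$ vertices.

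Take an order that gives this run. The leading exponents of the lowest forms are the unique maximizers of one common linear functional on the exponents of the polynomials $F_m(z'+y)$. This functional favours low total degree first, and then follows the order. Their sum is therefore a vertex for $F(z'+y)$. It determines all the summands, because a vertex of a Minkowski sum decomposes uniquely.

The run and these exponents determine the rule. Since $N\le s$, there are at most $3^s9^{3s}\le2^{12s}$ rules. ∎

### 5.4 Hiding the wanted rank

Put
$$c_2=48C/\eta_1,\qquad\beta=1/(800q^2),\qquad\eta_2=2^{-(c_2+2)/\beta}.$$
Then $12s\le c_2N_2$ and $1/\eta_2=2^{2^{O(C^3)}}$.

**Lemma 8.** *There are an order on $W_2$, an initial segment $P$ of it, and a set $T\subseteq W_2\setminus P$ that is ready after $P$ under the rule of this order, such that*
$$|T|\ge0.85\,\eta_2N_2,\qquad\bigl|\,|P|-|W_2\setminus(P\cup T)|\,\bigr|\le0.1\,\eta_2N_2.$$

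*Proof.* Choose independently $u_i$ uniform in $[-\frac12,\frac12]$ for $i\in W_2$, and $\sigma_j$ uniform in $[-\frac1{4q},\frac1{4q}]$ for each group. Put
$$w_i=u_i+d_i,\qquad d_i=\sum_{j=1}^q\sigma_j\Bigl(\mathbf 1[i\in S_j]-\frac{|S_j|}{N_2}\Bigr).$$
Then $|d_i|\le\frac14$ and $\sum_id_i=0$. Order $W_2$ by decreasing $w_i$.

Let $I=[-\eta_2/2,\eta_2/2]$, and let $P$ be the set of indices above $I$. Call an index *bad* if it falls in $I$ and is not ready after $P$. Let $T$ consist of the other indices that fall in $I$.

First condition on $\sigma$. The indices fall in $I$ independently, each with probability $\eta_2$. The number above $I$ minus the number below $I$ has mean $2\sum_id_i=0$ and variance at most $N_2$. Since $N$ is large, $\eta_2^2N_2\ge10^4$. By Chebyshev's inequality, with probability at least $0.95$ both of the following hold:

- at least $0.9\,\eta_2N_2$ indices fall in $I$;
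- the numbers above and below $I$ differ by at most $0.05\,\eta_2N_2$.

Given $\sigma$, the vector $w$ is uniform in a unit box. By Lemmas 3 and 7, the expected number of $\eta_2$-tight indices is at most $\beta N_2+2^{-N_2}N_2\le2\beta N_2$.

For $i\in S_j$, let $E_{ij}$ be the event that $i$ is not $j$-ready after $\{i':w_{i'}>w_i+\eta_2\}$. This event implies that $i$ is tight. Also, if $i$ is bad, then $w_i\in I$ and some $E_{ij}$ holds.

The event $E_{ij}$ is determined by the differences between coordinates of $w$ within $S_j$. These differences do not involve $\sigma_j$. On the other hand, $\sigma_j$ enters $w_i$ with a coefficient of at least $\frac12$, by Lemma 6. Conditioning on everything except $\sigma_j$ gives
$$\Pr[E_{ij}\text{ and }w_i\in I]\le4q\eta_2\Pr[E_{ij}].$$
Summing over $i$ and $j$, the expected number of bad indices is at most
$$4q^2\eta_2\cdot2\beta N_2=0.01\,\eta_2N_2.$$
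By Markov's inequality there are at most $0.05\,\eta_2N_2$ of them with probability at least $0.8$. Some outcome satisfies this bound together with the two earlier ones, and it proves the lemma. ∎

### 5.5 The new tie

**Lemma 9.** *Let a tie with $N$ live keys be quiet for $t$ rounds. Let $C\ge s/N$ be an integer with $\Phi(C)\le p$. Then some tie with $N'$ live keys, where $s/N'\le\Phi(C)$, is quiet for $t+1$ rounds.*

*Proof.* Take the order, $P$ and $T$ from Lemma 8. Apply Lemma 2 to all lowest forms of its run, with the initial segment $B\cup P$ and the set $T$. Define $x$ by (3), with $\varepsilon$ small.

The keys in $T$ are equal at $x$, yet every $h_m$ of the run is nonzero there and has the prescribed sign. So all generic inputs in a neighbourhood of $x$ in $O$ have the same history after $t+1$ rounds.

Compare the numbers of keys of $W$ above and below the common value on $T$. The sets $W\setminus W_1$ and $B$ each contribute at most $1$ to the difference. By Lemma 8, $W_2$ contributes at most $0.1\,\eta_2N_2$.

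Move just enough keys of $T$ slightly up or down to make the two numbers equal. Then perturb all untied keys of $W$ so that they are algebraically independent over $\mathbb K'$. If the moves are small, the result is a tie that is quiet for $t+1$ rounds. Its size satisfies
$$N'\ge0.75\,\eta_2N_2-2\ge\eta_1\eta_2N/8.$$
Hence $s/N'\le8C/(\eta_1\eta_2)\le\Phi(C)$. ∎

## 6 Trade-off between time and rounds

**Theorem 1.** *Let $p\le n$ and $1\le k<n$, and put $\kappa=\min(k,n-k)$. Suppose that a deterministic algorithm in the model of Section 3 has inefficiency $\phi$ and finds the $k$-th smallest of $n$ distinct real keys in $R$ rounds. Then*
$$R\ge\tfrac12\bigl(\log^*p-\log^*(\phi n/\kappa)\bigr)-O(1),$$
*where the constant is absolute.*

*Proof.* Start from any tie with $2\kappa$ live keys. It is quiet for $0$ rounds. Put $C_0=\lceil s/(2\kappa)\rceil$ and $C_{t+1}=\Phi(C_t)$.

If $C_R\le p$, then $R$ applications of Lemma 9 give a tie that is quiet for all rounds. By Section 3.3 this is impossible, so $C_R>p$.

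The numbers $b_t=4aC_t^3$ satisfy
$$b_{t+1}=4a\cdot2^{3\cdot2^{b_t/4}}\le2^{2^{b_t}}.$$
Therefore $\log^*p\le\log^*b_R\le2R+\log^*b_0$. Finally, $b_0\in O((\phi n/\kappa)^3)$, so $\log^*b_0\le\log^*(\phi n/\kappa)+O(1)$. ∎

For the median and fixed $R$, the same recurrence gives $\phi\in\Omega((\log^{(2R)}p)^{1/3})$, where $\log^{(m)}$ is the $m$-fold logarithm. Conversely, the trade-off of [1] gives a constant number of rounds when $n\in\Theta(p^2)$ and $\phi$ is any fixed iterate of the logarithm.

The proof uses only that the answer is not a single rational function near a tie. So Theorem 1 also holds for the sum of the $k$ smallest keys. For even $n$ and $\kappa=n/2$, it likewise holds for $\min_\theta\sum_i|x_i-\theta|$.

We now return to the congested clique with $n\in\Theta(p^2)$ and evenly distributed keys. We call an algorithm for it *algebraic* if its nodes handle real numbers only by copying, $+,-,\times,\div$ and comparisons. Discrete computation is unrestricted. A message holds $O(1)$ real numbers and any discrete data.

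**Theorem 2.** *In the congested clique with $n\in\Theta(p^2)$, every deterministic time optimal algebraic algorithm for the median needs $(\frac12-o(1))\log^*n$ communication rounds. Hence the round complexity of this task is $\Theta(\log^*n)$.*

*Proof.* Consider an algebraic algorithm with time $\mathcal T\ge n/p$ and $R\ge1$ communication rounds. All its discrete data, including memory addresses and destinations of messages, are functions of the history.

A node never holds more than $O(\mathcal T+Rp)$ real numbers. Give it all the numbers it currently holds as its list. This yields an algorithm of Section 3 with $R+1$ rounds and
$$\phi\in O(\mathcal Tp/n+R).\tag{4}$$
For $\mathcal T\in O(n/p)$, Theorem 1 gives $2R+\log^*R\ge\log^*n-O(1)$, which is the lower bound. The upper bound is the algorithm of [1], which only compares keys. ∎

## 7 Multiple selection

### 7.1 Problem

Now the keys of $r$ given ranks are wanted. They can be found sequentially in time $O(n\log(r+1))$, so a time optimal parallel algorithm has time $O(\frac np\log(r+1))$.

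Nowicki [1] achieves this time in $O(\log^*_{r+1}n)$ rounds, where the iterated logarithm has base $r+1$. This bound decreases from $O(\log^*n)$ for selection to a constant for sorting. We show that it is tight over the whole range.

### 7.2 Number of rounds

**Theorem 3.** *Let $n\in\Theta(p^2)$, and let $K$ be any set of $r$ ranks that contains a rank between $n/4$ and $3n/4$. In the congested clique, every deterministic algebraic algorithm that selects the ranks in $K$ in time $O(\frac np\log(r+1))$ needs $\Omega(\log^*_{r+1}n)$ communication rounds.*

*Proof.* By (4) we may take $\phi\in O(\log(r+1)+R)$, so $\log^*\phi\le\log^*(r+1)+R+O(1)$. Apply Theorem 1 to a rank of $K$ with $\kappa\ge n/4$. This gives
$$3R\ge\log^*n-\log^*(r+1)-O(1).$$
A tower of $m$ copies of $r+1$ has iterated binary logarithm at least $\log^*(r+1)+m-1$. Hence
$$\log^*_{r+1}n\le\log^*n-\log^*(r+1)+2\le3R+O(1).$$
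Since $R\ge1$, the theorem follows. ∎

## 8 Summary

For real keys handled by rational arithmetic and comparisons, no deterministic algorithm finds the median in optimal time and a constant number of rounds. In the congested clique, regular sampling already uses the optimal number of rounds up to a constant factor. This holds for the median, and in the worst case for any number of ranks. The lower bound places no limit on the depth or locality of branch-free arithmetic, so the rounds are needed for sharing the outcomes of tests.

Our adversary loses two exponentials per round, and we do not know whether the factor $\frac12$ in Theorem 1 can be removed. The proof does not cover square roots or transcendental functions. It also does not cover nodes that read remote memory adaptively within a round.
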